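# The order hierarchy of bounded-gain biased min-consensus: linear, logarithmic and weight-independent convergence times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed biased min-consensus protocol (DBMC) computes shortest path distances with one state per node. Correcting an underestimate can take it a time proportional to the ratio $\Lambda$ of the largest to the smallest edge weight, so a deadline must be paid for in feedback gain. This paper determines how far additional states reduce that price. We consider time-invariant Lipschitz protocols in which all non-source nodes use the same rule, and measure the Lipschitz constant times the worst-case time needed to halve the state error. For bounded network size, the best value is $\Theta(\Lambda)$ at order one. It is $\Theta(\log\Lambda)$ at every fixed order $k\ge2$, once graphs with more than $k2^{2k+1}$ nodes and effective diameter up to $16k$ are admitted. It is bounded in $\Lambda$ when the order reaches the effective diameter. The logarithm is attained by an explicit second-order protocol that needs no knowledge of the graph. On $n$ nodes, from any nonnegative initial state, it reduces the error by a factor $\epsilon$ in time $O(n+\log\Lambda+\log(1/\epsilon))$. The matching lower bound combines graph coverings with the Borsuk–Ulam theorem.

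**Index Terms.** Biased min-consensus, the shortest path problem, higher-order protocols, pre-specified finite time control, fundamental limitations.

## I. Introduction

Consensus protocols drive a group of agents to a common value. If edge weights are added as biases to a min-consensus protocol, the limit becomes the vector of shortest path distances to a set of sources. The resulting distributed biased min-consensus protocol (DBMC) [1] is a continuous-time form of Bellman's recursion [2]. Every node runs the same rule and no initialization is needed, so the network recovers by itself after a change of weights or sources.

Zhang and Li [1] proved global asymptotic stability of DBMC, and Mo and Yu [3] proved exponential convergence from overestimates. Mo and Wang [4] used time-varying gains to meet a user-assigned deadline, again from overestimates. Since these gains are high, they also studied the constant-gain protocol by small gain methods, and they closed by asking for a DBMC of second or higher order. Huang, Zhou and Mo [5] later stopped the time-varying protocol before its gain diverges. Mo, Qin and Dasgupta [6] removed the overestimation assumption using non-Lipschitz feedback. The settling time bound underlying their design grows like a power of the reciprocal of the smallest weight.

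The difficulty is the *rising value problem* [7]. Two underestimating nodes joined by a light edge take each other as parents and climb at a speed equal to the weight of that edge. Recovery can then take a time proportional to the weight ratio $\Lambda$, and the same ratio appears in the asynchronous bounds of [8]. Known remedies rely on discrete decisions such as modes, thresholds or parent pointers [9]–[11]. For the related problem of dynamic max-consensus, Deplano, Franceschelli and Giua [12] gave two continuous rules. One has a single state and a steady-state bias. The other is exact, with a number of states proportional to the diameter.

We ask how much gain an exact protocol of a given order needs in order to meet a deadline. We consider time-invariant Lipschitz protocols that are *anonymous*, meaning that all non-source nodes use the same rule. Let $\tau_k$ be the least product of the Lipschitz constant and the time needed to halve the full state error, with $k$ states per node. The worst case is taken over graphs with at most $n$ nodes and effective diameter at most $D$. For fixed $3\le D\le n$ and $\Lambda\to\infty$, Theorem 3 gives the following answer.

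| Order | $\tau_k$ |
|---|---|
| $k=1$ | $\Theta(\Lambda)$ |
| $2\le k\le D/16$, with $n>k2^{2k+1}$ | $\Theta(\log\Lambda)$ |
| $k\ge D$ | $O(1)$ |

The first row is elementary, and the last adapts the exact protocol of [12]. The contribution lies in the two halves of the middle row.

- **One more state gives an exponential improvement.** A piecewise linear second-order DBMC converges from all nonnegative initial states, at a rate independent of the weights, after a delay logarithmic in $\Lambda$ (Theorem 1). It also tolerates persistent bounded variations of the weights above a positive floor.
- **No fixed order removes the logarithm.** On the graphs of the middle row, any anonymous protocol that transmits $k$ numbers amplifies communication and weight errors by at least $\Lambda^{1/(4k-3)}/96$ (Theorem 2). This implies the time bound. A companion result rules out weight-independent deadlines for well-posed protocols with bounded states and settling signals, including non-Lipschitz ones (Theorem 4).

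Our design runs a second shortest path computation on reduced costs, an idea familiar from scaling algorithms [13]. The lower bound uses graph coverings, as Angluin [14] did for anonymous networks. It also joins two correct configurations into a wrong one, as in lower bounds for local proofs [15]. Counting real-valued messages by dimension goes back at least to Abelson [16]. To our knowledge, the amplifying second state and the nested coverings that lead to the Borsuk–Ulam theorem are new.

Section II fixes the model. Section III presents the protocols and Section IV the lower bounds. Section V solves an example and Section VI concludes. Proofs not given in the text are in the Appendix.

## II. Preliminary knowledge

Let $G=(V,E)$ be an undirected graph with positive weights $w_{ij}$ and source set $S$, and let $\mathcal N(i)$ be the set of neighbors of $i$. We write $\|\cdot\|$ for the maximum norm, $r^+=\max\{r,0\}$ and $r^-=\max\{-r,0\}$. Differential inequalities hold almost everywhere. At almost every time, the maximum of finitely many absolutely continuous functions has the derivative of any function attaining it.

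The distances to $S$ satisfy $d_i=0$ on $S$ and
$$d_i=\min_{j\in\mathcal N(i)}\{d_j+w_{ij}\},\qquad i\notin S.\tag{1}$$
The nominal DBMC keeps $x_i=0$ on $S$ and sets
$$\dot x_i=-x_i+\min_{j\in\mathcal N(i)}\{x_j+w_{ij}\},\qquad i\notin S.\tag{2}$$

**Definition 1** ([4]). A neighbor attaining the minimum in (1) is a *true parent* of $i$. The *effective diameter* is the largest number of nodes on a shortest path from a node to $S$.

**Assumption 1.** The parameters satisfy $3\le D\le n$ and $\Lambda\ge2$. Graphs belong to the class $\mathcal G(n,D,\Lambda)$ of connected graphs with $\emptyset\ne S\ne V$, at most $n$ nodes, effective diameter at most $D$, and weights in $[1/\Lambda,1]$.

**Definition 2.** A *protocol of order $N$ and width $k$* consists of a nonempty closed set $Z\subseteq\mathbb R^N$, a map $h:Z\to\mathbb R^k$ and a rule $f$. Each non-source node holds $z_i\in Z$, broadcasts $y_i=h(z_i)$, and obeys
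$$\dot z_i=f\big(z_i,\{(y_j,w_{ij})\}_{j\in\mathcal N(i)}\big),\tag{3}$$
where the second argument is an unordered list. Sources broadcast zero. The first entry $x_i$ of $y_i$ is the distance estimate. A *solution* is a locally absolutely continuous trajectory on $[0,\infty)$ with all $z_i$ in $Z$. One must exist from every initial state.

A *Lipschitz protocol of order $k$ and gain $L$* has $N=k$ and $y_i=z_i$. Its rule is $L$-Lipschitz in the maximum norm, jointly in the state, the received vectors and the weights.

The protocol may be tailored to $n$, $D$ and $\Lambda$. No monotonicity or linearity is assumed.

**Definition 3.** A Lipschitz protocol has *halving time* $\tau>0$ if every graph in $\mathcal G(n,D,\Lambda)$ has an equilibrium $z^*$ with estimates $x^*=d$ such that all solutions satisfy
$$\|z(t)-z^*\|\le\tfrac12\|z(0)-z^*\|,\qquad t\ge\tau.\tag{4}$$
We let $\tau_k=\tau_k(n,D,\Lambda)$ be the infimum of $L\tau$ over Lipschitz protocols of order $k$.

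**Remark 1.** An exponential bound $ce^{-\lambda t}\|z(0)-z^*\|$ gives the halving time $\ln(2c)/\lambda$. Multiplying $f$ by a common gain $\eta(t)\ge0$, as in [4], only changes the time variable. Our lower bounds use (4) at $t=\tau$ alone. They therefore also bound $L\int_0^{T_s}\eta\,dt$ from below for any such strategy that halves all errors at a deadline $T_s$.

## III. Higher-order control strategies

### A. The second-order protocol

Each node holds an estimate $x_i$ and a second state $p_i$, both zero at sources. As in [4], we let the weights vary with time. Define the reduced costs and the Bellman residual by
$$c_{ij}=x_j+w_{ij}(t)-x_i,\qquad q_i=\min_{j\in\mathcal N(i)}c_{ij}.$$
Thus DBMC reads $\dot x_i=q_i$. For a parameter $\alpha\in(0,1/2]$, the *second-order DBMC* is
$$\boxed{\begin{aligned}\dot x_i&=q_i+\alpha p_i,\\ \dot p_i&=-p_i+\tfrac{\alpha}{2}\,q_i^-+\min_{j\in\mathcal N(i)}\big\{(1+\alpha)p_j+\alpha c_{ij}^+\big\}.\end{aligned}}\tag{5}$$

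The second state accumulates reduced costs and multiplies them by $1+\alpha$ at each hop. Along a path from a source this amplification happens finitely often. Around a cycle of nodes that support one another it happens repeatedly, so $p$ grows exponentially and lifts the cycle. The term $q_i^-$ lets $p_i$ keep pace when $x_i$ falls.

**Assumption 2.** All $x_i(0)$ and $p_i(0)$ are nonnegative. The functions $w_{ij}(t)$ are continuous, and $w_{ij}\le w_{ij}(t)\le w_{ij}+\delta$ for some $\delta\ge0$.

Constant weights correspond to $\delta=0$. Two-sided variations are covered by taking $w_{ij}$ to be a lower bound for the varying weight. The right side of (5) is globally Lipschitz with constant at most $5$. The nonnegative orthant is invariant, because within it $\dot x_i\ge0$ when $x_i=0$, and $\dot p_i\ge0$ when $p_i=0$.

Define the underestimates, their maximum, and a delay by
$$U_i=d_i-x_i,\qquad \bar U=\max_{i\in V}U_i\ge0,\qquad T=\frac{3n+\ln\Lambda}{\alpha}.$$
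By (1),
$$c_{ij}\ge U_i-U_j\ \text{ for every neighbor } j,\qquad c_{ij}\le U_i-U_j+\delta\ \text{ for a true parent } j.\tag{6}$$

The first lemma shows that the second state detects every underestimate, though perhaps very faintly.

**Lemma 1.** Under Assumptions 1 and 2, for all $i\in V$ and $t\ge n$,
$$p_i(t)\ge\frac{\alpha}{6ne^n\Lambda}\,U_i(t).$$

The constant in this inequality then improves at an exponential rate, which produces the logarithm.

**Lemma 2.** Under Assumptions 1 and 2, $p_i(t)\ge\frac\alpha2U_i(t)$ for all $i\in V$ and $t\ge T$.

*Proof.* For $t\ge n$ put
$$\beta(t)=\min\Big\{\frac12,\ \frac{e^{\alpha(t-n)}}{6ne^n\Lambda}\Big\},\qquad \psi_i=p_i-\alpha\beta U_i .$$
We have $(1+\alpha)\beta\le1$, and $U_i-U_j\le c_{ij}^+$ by (6). Hence every neighbor $j$ satisfies
$$(1+\alpha)p_j+\alpha c_{ij}^+\ \ge\ (1+\alpha)\psi_j+\alpha(1+\alpha)\beta U_i .$$
Also $\alpha\beta\dot x_i\ge-\frac\alpha2q_i^-$. For $i\notin S$ it follows that
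$$\dot\psi_i=\dot p_i+\alpha\beta\dot x_i-\alpha\dot\beta U_i\ \ge\ -\psi_i+(1+\alpha)\min_{j\in V}\psi_j+\alpha(\alpha\beta-\dot\beta)U_i.\tag{7}$$

Let $\Theta=\max_{i\in V}(-\psi_i)$. It is nonnegative because $\psi$ vanishes on $S$, and $\Theta(n)=0$ by Lemma 1. When $\Theta>0$, a maximizing node is not a source and has $U_i>0$. Since $\dot\beta\le\alpha\beta$, (7) gives $\dot\Theta\le\alpha\Theta$. Thus $\Theta$ stays zero. Finally, $\beta=1/2$ from the time $n+\alpha^{-1}\ln(3ne^n\Lambda)$ on, and this time is at most $T$. ∎

**Lemma 3.** Under Assumptions 1 and 2, $\bar U(t)\le e^{-\alpha^2(t-T)^+/2}\,\bar U(0)$ for all $t\ge0$.

*Proof.* By (6), $q_i\ge U_i-\bar U$, so $\dot U_i\le\bar U-U_i-\alpha p_i$ for $i\notin S$. Hence $\bar U$ is non-increasing. For $t\ge T$, Lemma 2 gives $\frac{d}{dt}\bar U\le-\frac{\alpha^2}2\bar U$. ∎

Once the underestimates are controlled, the remaining errors form a cascade along the true parents.

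**Theorem 1.** Suppose Assumptions 1 and 2 hold. With $z=(x,p)$ and $z^*=(d,0)$, the solution of (5) satisfies, for all $t\ge0$,
$$\|z(t)-z^*\|\le e^{6\alpha(D-1)}\Big(e^{-\alpha^2(t-T)^+/2}\,\|z(0)-z^*\|+(D-1)\delta\Big).\tag{8}$$

*Proof.* Put
$$W_i=\max\{-U_i,\,p_i\},\qquad \phi(t)=e^{-\alpha^2(t-T)^+/2}\|z(0)-z^*\|,\qquad \Phi_\ell=e^{6\alpha\ell}(\phi+\ell\delta).$$
Lemma 3 gives $\bar U\le\phi$. It remains to show that $W_i\le\Phi_\ell$ whenever $i$ has a shortest path with $\ell$ edges. We use induction on $\ell$. For $\ell=0$ we have $W_i=0$.

For $\ell\ge1$, let $j$ be the next node on the path and put $B=\max\{W_j+\delta,\bar U\}$. The induction hypothesis gives $B\le e^{-6\alpha}\Phi_\ell$. By (6),
$$q_i\le U_i+B,\qquad q_i^-\le W_i+B,\qquad c_{ij}^+\le2B.$$
Substituting in (5) gives
$$-\dot U_i\le U_i+\alpha W_i+B,\qquad \dot p_i\le-p_i+\tfrac\alpha2W_i+\big(1+\tfrac72\alpha\big)B.$$

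On $[0,1/2]$ we have $(1+\frac72\alpha)e^{-6\alpha}\le e^{-2\alpha}\le1-\frac54\alpha$. Therefore
$$\dot W_i\le-(1-\alpha)W_i+\big(1-\tfrac54\alpha\big)\Phi_\ell .$$
Since $\alpha^2/2\le\alpha/4$, we also have $\dot\Phi_\ell\ge-\frac\alpha4\Phi_\ell$. Hence
$$\tfrac{d}{dt}(W_i-\Phi_\ell)\le-(1-\alpha)(W_i-\Phi_\ell).$$
As $W_i(0)\le\Phi_\ell(0)$, the induction is complete. ∎

**Corollary 1.** Suppose Assumptions 1 and 2 hold with $\delta=0$, and let $T_s>0$ and $0<\epsilon\le1$. Take $\alpha=1/2$ and multiply the right side of (5) by the constant
$$\eta=\frac{30n+2\ln\Lambda+8\ln(1/\epsilon)}{T_s}.$$
Then $\|z(t)-z^*\|\le\epsilon\|z(0)-z^*\|$ for all $t\ge T_s$.

*Proof.* Evaluate (8) at time $\eta t$, with $T=6n+2\ln\Lambda$ and $D\le n$. ∎

**Remark 2.** With $\alpha=1/2$, protocol (5) uses no information about the graph, but (8) allows a transient overshoot exponential in $D$. If $D$ is known, the choice $\alpha=1/D$ bounds the overshoot factor by an absolute constant. The halving time is then $O(D(n+\log\Lambda))$.

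**Remark 3.** A delay of order $n$ is unavoidable at bounded gain. Take a path with $n$ nodes, unit weights and a source at one end. Start an exact Lipschitz protocol at its equilibrium for the case in which the first weight is $1/2$. By Picard iteration, a node $\ell$ hops from the source moves by at most $\frac12\sum_{m\ge\ell}(Lt)^m/m!\le2^{-\ell-1}e^{2Lt}$ up to time $t$. The last node therefore needs time at least $(n-2)\ln2/(2L)$ to reach accuracy $1/4$.

### B. Protocols of order one and of order $D$

For comparison we use (2) and the following analogue of the exact protocol in [12]:
$$\dot z_i^0=D-z_i^0,\qquad \dot z_i^\ell=-z_i^\ell+\min_{j\in\mathcal N(i)}\{z_j^{\ell-1}+w_{ij}\},\quad 1\le\ell\le D-1.\tag{9}$$
Its estimate is $x_i=z_i^{D-1}$. Both protocols have gain at most $3$.

**Lemma 4.** Under Assumption 1, protocol (2) on $Z=[0,\infty)$ has halving time $2n\Lambda$. Protocol (9) on $Z=\mathbb R^D$ has halving time $2D\ln2$.

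## IV. Covering based lower bounds

### A. Order one

**Lemma 5.** Under Assumption 1, $\tau_1\ge\Lambda/4$.

*Proof.* Take a triangle with source $o$ and weights $w_{ab}=1/\Lambda$, $w_{ao}=1$ and $w_{bo}=\xi\in[1/2,1]$. The equilibrium is $d_b=\xi$, $d_a=\min\{1,\xi+1/\Lambda\}$. In particular $\xi\in Z$ and $f(d_a,\{(0,1),(\xi,1/\Lambda)\})=0$. Hence
$$\varphi(\xi):=f\big(\xi,\{(0,1),(\xi,1/\Lambda)\}\big)\quad\text{satisfies}\quad|\varphi(\xi)|\le L/\Lambda\ \text{ on }[1/2,1].$$
Now set $w_{bo}=1$ and start from $x_a=x_b=1/2$. The two states remain equal and obey $\dot x=\varphi(x)$. To halve the error they must cross $[1/2,3/4]$, which takes time at least $\Lambda/(4L)$. ∎

### B. The test graphs

For higher orders we study errors in the received signals and in the weights:
$$\dot z_i=f\big(z_i,\{(y_j,w_{ij})+u_{ij}(t)\}_{j\in\mathcal N(i)}\big).\tag{10}$$
Only inputs that keep the weights in their admissible range are considered, and solutions again take values in $Z$.

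**Assumption 3.** The width $k\ge1$ satisfies $D\ge16k$ and $n>k2^{2k+1}$.

Put $M=2k-1$. We build graphs with a distinguished edge $ab$. In each of $M$ stages, a weight change much smaller than the previous one moves the cheapest access to the source across this edge. The signals on the edge must register every move, and each move will use up one dimension.

*The graphs.* Let $r_j=a$ for odd $j$ and $r_j=b$ for even $j$. The graph $H_0$ consists of the edge $ab$ and $M$ triangles $r_jv_j\bar v_j$, $1\le j\le M$, where all $v_j,\bar v_j$ are distinct new nodes.

To form $H_j$, take an *old* and a *new* copy of $H_{j-1}$, and mark the new one by primes. Replace the edges $v_j\bar v_j$ and $v_j'\bar v_j'$ by $v_j\bar v_j'$ and $v_j'\bar v_j$. Unprimed names continue to refer to the old copy.

Obtain $G_j$ from $H_j$ by adding one source, joined by a *spoke* to every copy of $a$ and $b$. A *test graph* is one of $G_0,\dots,G_M$ with a common weight $\omega$ on the edges of $H_j$ and with spoke weights in $[1/2,1]$.

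*The weights.* Let $\Sigma_j=\{\sigma\in[0,\infty)^j:\sum_{l=1}^j\sigma_l\le1/3\}$, so that $\Sigma_0$ is a point. We define test graphs $G_j(\sigma)$ for $\sigma\in\Sigma_j$ as follows.

- In $G_0$ the spokes at $a$ and $b$ have weights $2/3$ and $1/2$. We use the convention $\sigma_0=1/6$.
- In $G_j(\sigma)$ the new copy has the spoke weights of $G_{j-1}(\sigma_1,\dots,\sigma_{j-1})$. The old copy has those weights increased by $\sigma_j$.

**Lemma 6.** Suppose Assumptions 1 and 3 hold.

1. Test graphs with $\omega=1/\Lambda$ belong to $\mathcal G(n,D,\Lambda)$. In $G_j(\sigma)$, both $d_a$ and $d_b$ lie in $[1/2,\,1/2+8k\omega]$.
2. A solution on $G_{j-1}(\sigma)$, placed on both copies, is a solution on $G_j(\sigma,0)$.
3. Let $z$ and $z'$ be solutions on $G_j(\sigma)$ and $G_{j-1}(\sigma')$. There is a test graph whose spokes all weigh at least $\frac12+\min\{\sigma_j,\sigma'_{j-1}\}$, together with a solution of (10) on it, in which each node follows its trajectory in $z$ or in $z'$ and
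$$\|u(t)\|\le\max_{i\in\{a,b\}}\|y_i(t)-y_i'(t)\|.$$

Apart from the two estimates, $2k-2=M-1$ numbers cross the edge $ab$. The next lemma shows that these cannot separate all $M$ stages.

**Lemma 7.** Let the maps $\Psi_j:\Sigma_j\to\mathbb R^{M-1}$, $0\le j\le M$, satisfy
$$\Psi_j(\sigma,0)=\Psi_{j-1}(\sigma),\qquad\|\Psi_M(\sigma)-\Psi_M(\sigma')\|\le\mu(\|\sigma-\sigma'\|_1),$$
where $\mu$ is non-decreasing and $\mu(r)\to0$ as $r\to0$. Let $\theta_1=1/6$ and $0<\theta_{j+1}\le\theta_j/2$ for $1\le j\le M$. Put
$$K_j=\prod_{l=1}^j[\theta_{l+1},\theta_l],\qquad \nu_j=\min_{\sigma,\sigma'\in K_{j-1}}\|\Psi_j(\sigma,\theta_j)-\Psi_{j-1}(\sigma')\|.$$
Then $\nu_j\le2\mu(3\theta_{j+1})$ for some $j\in\{1,\dots,M\}$.

*Proof.* The Borsuk–Ulam theorem [17] states that a continuous map from the sphere $S^{M-1}$ to $\mathbb R^{M-1}$ takes equal values at some pair of antipodal points. Apply it to $\Psi_M$ on the boundary of the box $K_M\subseteq\Sigma_M$. We obtain boundary points $\xi,\xi'$, symmetric about the center of the box, with $\Psi_M(\xi)=\Psi_M(\xi')$.

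These points lie on opposite faces, say $\xi_j=\theta_j$ and $\xi'_j=\theta_{j+1}$. Set the entries of $\xi$ after the $j$th to zero. This moves $\xi$ by at most $2\theta_{j+1}$ in the $\ell_1$ norm. Set the entries of $\xi'$ from the $j$th onward to zero. This moves $\xi'$ by at most $3\theta_{j+1}$. The new values of $\Psi_M$ are $\Psi_j(\sigma,\theta_j)$ and $\Psi_{j-1}(\sigma')$ for some $\sigma,\sigma'\in K_{j-1}$, and they differ by at most $2\mu(3\theta_{j+1})$. ∎

### C. Noise gain and halving time

**Definition 4.** A protocol has *noise gain* $\kappa\ge1$ if each graph in $\mathcal G(n,D,\Lambda)$ has a signal vector $y^*$ with estimates $x^*=d$ such that every solution of (10) satisfies
$$\limsup_{t\to\infty}\|y(t)-y^*\|\le\kappa\limsup_{t\to\infty}\|u(t)\|.\tag{11}$$

This is the asymptotic part of input-to-state stability with linear gain, required only of the transmitted signals. Unlike the input in Theorem 1, $u$ includes errors of either sign on those signals.

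**Theorem 2.** Suppose Assumptions 1 and 3 hold. If a protocol of width $k$, of any order and not necessarily continuous, has noise gain $\kappa$, then
$$\kappa\ge\tfrac1{96}\,\Lambda^{1/(4k-3)}.$$

*Proof.* Take $\omega=1/\Lambda$. Let $\Psi_j(\sigma)$ list the entries of $(y_a^*,y_b^*)$ on $G_j(\sigma)$ other than the two estimates. Every unperturbed solution has $y\to y^*$, so part 2 of Lemma 6 gives $\Psi_j(\sigma,0)=\Psi_{j-1}(\sigma)$.

An unperturbed solution on $G_M(\sigma')$ solves (10) on $G_M(\sigma)$ with a constant input of size at most $\|\sigma-\sigma'\|_1$. By (11), Lemma 7 therefore applies with $\mu(r)=\kappa r$.

Choose $\theta_{j+1}=\theta_j/(12\kappa^2)$, and suppose that
$$\theta_M>16k\kappa\omega.\tag{12}$$
Fix $j$ and $\sigma,\sigma'\in K_{j-1}$, and note that $\sigma'_{j-1}\ge\theta_j$. Apply part 3 of Lemma 6 to unperturbed solutions on $G_j(\sigma,\theta_j)$ and $G_{j-1}(\sigma')$. In the resulting graph $d_a\ge\frac12+\theta_j$, whereas $x_a$ tends to a value at most $\frac12+8k\omega$. By (11) and part 1 of Lemma 6,
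$$\theta_j-8k\omega\le\kappa\max\big\{8k\omega,\ \|\Psi_j(\sigma,\theta_j)-\Psi_{j-1}(\sigma')\|\big\}.$$

By (12), the left side exceeds $\theta_j/2$, which exceeds $8k\kappa\omega$. Hence $\nu_j>\theta_j/(2\kappa)=2\mu(3\theta_{j+1})$ for every $j$, contradicting Lemma 7.

So (12) fails. Since $\theta_M=\frac16(12\kappa^2)^{2-2k}$, we obtain
$$\Lambda\le96k\cdot12^{2k-2}\kappa^{4k-3}\le(96\kappa)^{4k-3}.\qquad∎$$

We can now state the main result.

**Theorem 3.** Suppose Assumption 1 holds.

1. At order one, $\Lambda/4\le\tau_1\le6n\Lambda$.
2. For $k\ge2$, $\tau_k\le150n+10\ln\Lambda$. If Assumption 3 also holds, then
$$\tau_k\ge\frac{\ln\Lambda}{4k-3}-6.$$
3. For $k\ge D$, $\tau_k\le5D$.

*Proof.* The order of any protocol in Section III can be raised by adding states with $\dot\zeta=-\zeta$. Parts 1 and 3 thus follow from Lemmas 4 and 5. By Theorem 1, protocol (5) with $\alpha=1/2$ and $Z=[0,\infty)^2$ has halving time $30n+2\ln\Lambda$. Its gain is at most $5$, which gives the upper bound in part 2.

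For the lower bound, take a protocol with gain $L$ and halving time $\tau$. Let $z$ solve (10) with $\|u\|\le\bar u$ on $[t_0,\infty)$. For $t\ge t_0$, compare $z$ with the unperturbed solution starting at $z(t)$. By Grönwall's inequality, they differ by at most $(e^{L\tau}-1)\bar u$ after time $\tau$. Hence
$$\|z(t+\tau)-z^*\|\le\tfrac12\|z(t)-z^*\|+e^{L\tau}\bar u.$$
Iterating shows that the protocol has noise gain $2e^{L\tau}$. Theorem 2 and $\ln192<6$ finish the proof. ∎

**Remark 4.** Some amplification, like that in (5), is necessary. Suppose the flow of a Lipschitz protocol is nonexpansive in the maximum norm, as that of DBMC is. Splitting $[t,t+\tau]$ into $m$ equal parts bounds the above difference by $m(e^{L\tau/m}-1)\bar u$, which tends to $L\tau\bar u$. The protocol then has noise gain $\max\{1,2L\tau\}$. Under Assumption 3, $L\tau$ must therefore grow at least like $\Lambda^{1/(4k-3)}$.

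### D. Weight-independent deadlines

Finally we drop both the Lipschitz condition and the exponential rate.

**Definition 5.** A protocol is *well posed* if $h$ is continuous and, for all weights in $[0,1]$, solutions are unique and depend continuously on time, initial state and weights.

It *meets a weight-independent deadline* if for every $R,\epsilon>0$ there are $C$ and $T_s$ with the following property. On every graph in $\bigcup_{\Lambda}\mathcal G(n,D,\Lambda)$, each solution with $\|z(0)\|\le R$ satisfies $\|z(t)\|\le C$ for all $t$, and
$$\|x(t)-d\|\le\epsilon,\qquad\|y(t)-y(T_s)\|\le\epsilon,\qquad t\ge T_s.\tag{13}$$

The second inequality says that the transmitted signals have settled. For agents that exchange only their estimates it follows from the first, after halving $\epsilon$.

**Theorem 4.** Suppose Assumptions 1 and 3 hold. No well-posed protocol of width $k$, whatever its order, meets a weight-independent deadline.

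*Proof.* Suppose one does. By continuity, the bounds of Definition 5 extend to test graphs with $\omega=0$, which we use from now on. Start all non-source nodes at one fixed point of $Z$. By (13), the signals converge uniformly in the weights, so their limit $y^*$ is continuous in the weights. Define $\Psi_j$ from $y^*$ as in Theorem 2. By part 2 of Lemma 6 and compactness of $\Sigma_M$, these maps satisfy the hypotheses of Lemma 7 for some $\mu$.

Each of these solutions is bounded, so it has an accumulation point as $t\to\infty$. The solution starting at that point is a limit of time shifts of the original one. Its signals are therefore constantly equal to $y^*$.

Suppose $\theta_1,\dots,\theta_j$ have been chosen, and that $\nu_j=0$. Choose $\sigma,\sigma'$ attaining this minimum. The constant-signal solutions on $G_j(\sigma,\theta_j)$ and $G_{j-1}(\sigma')$ then have the same signals at $a$ and $b$, since all their estimates there equal $1/2$. Part 3 of Lemma 6 joins them into an unperturbed solution with $x_a\equiv1/2$, on a test graph with $d_a\ge1/2+\theta_j$. This contradicts (13).

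Hence $\nu_j>0$, and we can choose a positive $\theta_{j+1}\le\theta_j/2$ with $2\mu(3\theta_{j+1})<\nu_j$. Doing so for $j=1,\dots,M$ contradicts Lemma 7. ∎

Protocol (9) is well posed and meets a weight-independent deadline, by (17) in the Appendix. For sufficiently large $n$, the least width that permits such a deadline is therefore greater than $D/16$ and at most $D$.

## V. An example

The triangle of Lemma 5 can be solved by hand. Let $w_{ao}=w_{bo}=1$ and $w_{ab}=\omega$, and start all states at zero, so that $a$ and $b$ follow the same trajectory. Under DBMC, $x(t)=\omega t$ until $x=1-\omega$. Under (5) with $\alpha=1/2$,
$$p(t)=\omega(e^{t/2}-1),\qquad x(t)=p(t)+\tfrac12\omega t,$$
as long as $3p+\omega\le1-x$.

For $\omega=10^{-6}$, DBMC reaches $x=0.2$ at time $200{,}000$. The second-order protocol reaches it before time $25$.

## VI. Conclusions

For anonymous Lipschitz protocols, a second state reduces the dependence of gain times halving time on the weight ratio from linear to logarithmic. On sufficiently large networks, no fixed order improves on the logarithm. Removing it takes a number of states proportional to the effective diameter.

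Several questions remain open. We have not settled the orders between $D/16$ and $D$, nor the best coefficient of $\ln\Lambda$ at each order. The test graphs have size exponential in $k$, so the order needed as a function of $n$ alone is not determined. The lower bounds also use identical rules and passive sources, and they do not cover rules designed separately for each node of a known graph.

## Appendix

**Proof of Lemma 1.** The claim is trivial at sources. For $i\notin S$ write $\dot p_i=-p_i+g_i$. Since $p\ge0$, (5) gives $g_i\ge\frac\alpha2|q_i|$. For $0\le s\le t$,
$$p_i(t)=e^{s-t}p_i(s)+\int_s^te^{r-t}g_i(r)\,dr.\tag{14}$$
Both terms are nonnegative, so $\int_s^tg_i$ and $\int_s^tp_i$ are each at most $e^{t-s}p_i(t)$. As $|\dot x_i|\le\frac2\alpha g_i+\alpha p_i$, we obtain
$$|x_i(t)-x_i(s)|\le\tfrac3\alpha\,e^{t-s}p_i(t).\tag{15}$$

Let $t\ge1$. Since $1-e^{-1}>1/2$, (14) provides $t'\in[t-1,t]$ with $g_i(t')\le2p_i(t)$. Let $j$ attain the minimum in the second line of (5) at time $t'$. Then $p_j(t')\le2p_i(t)$ and $c_{ij}(t')\le2p_i(t)/\alpha$. Using (15), $w_{ij}(t')\ge w_{ij}$ and $2+3e<11$, we get
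$$x_j(t')+w_{ij}-x_i(t)\le\tfrac{11}\alpha\,p_i(t).\tag{16}$$

Now fix $t\ge n$ and put $P=p_i(t)/\alpha$. Repeat the step from $(i,t)$ to $(j,t')$ to obtain pairs $(i_l,t_l)$, starting with $(i_0,t_0)=(i,t)$. Stop at the first index $m$ for which $i_m$ is a source or repeats an earlier node. Then $m\le n-1$, all the times are at least $1$, and $p_{i_l}(t_l)\le2^l\alpha P$.

If $i_m$ is a source, summing (16) along the path gives $U_i(t)\le11\cdot2^{n-1}P$.

If $i_m=i_l$ with $l<m$, sum (16) around the closed walk and apply (15):
$$\frac1\Lambda\le x_{i_l}(t_l)-x_{i_l}(t_m)+11\cdot2^{n-1}P\le\big(3e^{m-l}2^l+11\cdot2^{n-1}\big)P\le14e^{n-1}P.$$

In both cases $\min\{U_i(t),1/\Lambda\}\le6e^nP$. Since $x_i\ge0$ implies $U_i\le d_i\le n$, we conclude that $U_i(t)\le6ne^n\Lambda P$. ∎

**Proof of Lemma 4.** For (2), let $e_0=\|x(0)-d\|$, $e_1=\min\{e_0,n\}$ and $\rho(t)=(1-t/(2n\Lambda))^+$. Define
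$$\overline x_i=\Big(1+\frac{e_0}{2n}\Big)d_i+e_0\rho,\qquad \underline x_i=\Big(1-\frac{e_1}{2n}\Big)d_i-e_1\rho .$$
These enclose $x(0)$, because $x(0)\ge0$ and $d_i\le n$. They enclose the source values at all times. For a true parent $j$ and any neighbor $l$ of $i$,
$$\overline x_j+w_{ij}-\overline x_i\le-\frac{e_0}{2n\Lambda}\le\dot{\overline x}_i,\qquad \underline x_l+w_{il}-\underline x_i\ge\frac{e_1}{2n\Lambda}\ge\dot{\underline x}_i .$$
Hence $\max_i(x_i-\overline x_i)^+$ and $\max_i(\underline x_i-x_i)^+$ are non-increasing, and so they stay zero. For $t\ge2n\Lambda$ this gives $\|x(t)-d\|\le e_0/2$.

For (9), the equilibrium $z^*$ is determined layer by layer, and its entries lie in $[0,2D]$. Layer $0$ is at least $d$. By induction and (1), layer $\ell$ is at least $d$, with equality at nodes that have a shortest path of at most $\ell$ edges. Thus layer $D-1$ equals $d$.

Let $E_\ell$ be the largest absolute error in layer $\ell$. Then $\dot E_0=-E_0$ and $\dot E_\ell\le-E_\ell+E_{\ell-1}$. Induction gives
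$$E_\ell(t)\le2^\ell e^{-t/2}\|z(0)-z^*\|,\qquad0\le\ell\le D-1.\tag{17}$$
The factor $2^\ell e^{-t/2}$ is at most $1/2$ for $t\ge2D\ln2$. ∎

**Proof of Lemma 6.** *Part 1.* The graph $H_0$ has $4k$ nodes, so $G_M$ has $k2^{2k+1}+1\le n$ nodes.

We claim that every node of $H_j$ is within $4j+2$ hops of both $a$ and $b$. This holds for $j=0$. In $H_{j-1}$, the only other neighbor of $v_j$ and of $\bar v_j$ is $r_j$. Deleting $v_j\bar v_j$ therefore changes no hop distance to $a$ or $b$, and old nodes keep their bound. A new node reaches $r_j'$ within $4j-2$ hops. It then reaches $r_j$ along $r_j'v_j'\bar v_jr_j$, and the other end of $ab$ in one more hop. This proves the claim.

For $\omega>0$, a shortest path to the source consists of a hop-minimal path in $H_j$ followed by a spoke. It has at most $2(4M+2)+2\le16k$ nodes, so the test graphs belong to the stated class.

By induction, the spokes of $G_j(\sigma)$ weigh between $1/2$ and $2/3+\sum_{l=1}^j\sigma_l\le1$, and one of them weighs exactly $1/2$. Since $4M+2\le8k$, the bounds on $d_a$ and $d_b$ follow.

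*Part 2.* Identifying the two copies maps the neighbors of each node of $H_j$ bijectively onto the neighbors of its image in $H_{j-1}$. When $\sigma_j=0$, it also preserves all weights, including those of the spokes. Both copies of a node therefore receive the same list in (3) as the original.

*Part 3.* The new copy in $H_j$ is attached only to $v_j$ and $\bar v_j$. By induction, deleting $ab$ splits $H_j$ into a side $A_j$ containing $r_j$ and another side $B_j$. For $j\ge1$, the side $B_j$ is the old copy of $A_{j-1}$, unchanged as a graph. All spokes on $B_j$ in $G_j(\sigma)$ thus weigh at least $1/2+\sigma_j$. This also holds for $j=0$, by the convention $\sigma_0=1/6$.

Form a test graph on $G_{j-1}$ as follows. On $A_{j-1}$ use the weights and trajectories that $z$ has on $B_j$. On $B_{j-1}$ use those of $z'$. All spokes then satisfy the stated bound. Every node receives its original signals, except across the edge $ab$. Adding the difference between the original and the present signal in each direction of that edge gives a solution of (10), with the stated bound on $u$. ∎
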